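# INVERSE-WISHART PRIORS IN LINEAR ILL-POSED INVERSE PROBLEMS: INCONSISTENCY AND SHARP THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We observe $p$ coordinates of each of $n$ independent curves $Kx+U_i$, where the gaussian noise has an unknown covariance operator. Florens and Simoni suggested solving this problem by means of an inverse-Wishart prior on that operator. We analyze the resulting posterior of $x$ when the inverse-Wishart prior is fixed and independent of a gaussian prior on $x$, whose reproducing kernel Hilbert space contains the true value.

We first let $p\to\infty$ with $n$ fixed, under two regularity conditions that require no commutativity. If the noise is rougher than the scale operator of the prior, the posterior returns to the prior. If the two are comparable, it behaves as though the covariance were known to be a multiple of the scale operator. If the noise is smoother and a range condition holds, it leaves every ball.

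We then consider commuting operators with polynomial spectra, two borderline exponents excluded, and $p$ at most polynomial in $n$. We give a necessary and sufficient condition for consistency, and the exact contraction rate whenever consistency holds. Even a prior centered at the true covariance can give a posterior that is consistent for $p=n/2$ and $p=2n$ but diverges for $p=n$. A scale operator that depends on $(n,p)$ and acts as a Tikhonov regularization restores consistency.

*Key words and phrases:* Double descent, functional data, gaussian priors, inverse problems, inverse-Wishart process, posterior consistency, unknown covariance operator.

## 1. Introduction

Consider two real, separable, infinite dimensional Hilbert spaces $\mathcal X$ and $\mathcal Y$ and a known compact operator $K:\mathcal X\to\mathcal Y$. A signal $x$ has to be recovered from $n$ independent curves

$$Y_i=Kx+U_i,\qquad U_i\sim\mathcal{GP}(0,\Sigma),\qquad i=1,\dots,n, \tag{1.1}$$

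each recorded through $p$ linear measurements.

For known $\Sigma$ and a gaussian prior on $x$, Florens and Simoni (2012) proved consistency of a Tikhonov regularized version of the posterior distribution. The posterior itself is now known to contract in wide classes of models with known noise covariance; see Knapik, van der Vaart and van Zanten (2011), Agapiou, Larsson and Stuart (2013) and Mathé (2019).

For unknown $\Sigma$, Example 1 of Florens and Simoni mentions two routes. One is frequentist, and frequentist regularization does succeed without knowledge of the noise law (Harrach, Jahn and Potthast (2020)). The other, which they leave for future research, is a fully Bayesian procedure with an inverse-Wishart prior on the operator $\Sigma$. We ask how far consistency extends along this second route.

The prior was constructed by Dawid (1981), and Yang, Zhu, Choi and Cox (2016) apply it to functional data. The closest frequentist analysis that we know of is by Sarkar, Khare and Ghosh (2023). In our notation, they prove contraction for $p=o(n)$, and inconsistency *for the covariance matrix* when $p/n$ has a positive limit. Both of these papers give the mean a prior covariance proportional to $\Sigma$. That choice is unsuitable for (1.1) when the noise trajectories lie outside the range of $K$. We therefore keep a gaussian prior on $x$ that is independent of $\Sigma$, and we study the posterior *of the signal*.

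Our contribution is to show that this posterior can fail in three ways, and to locate the failures.

Theorem 1 treats general operators under Assumptions 1 and 2 below, with $p\to\infty$. The data may lose all influence on $x$, or the prior may lose its regularizing effect. Which of these occurs depends on how the true covariance compares with the scale operator of the prior.

Theorem 2, the main result, treats commuting operators with polynomial spectra (Assumption 3) and every resolution $p\to\infty$ that is at most polynomial in $n$. It characterizes consistency and gives matching upper and lower bounds on the rate, except in a narrow window where we prove divergence. It reveals a third failure, near $p=n$, which can occur even when the scale operator is exactly right.

Theorem 3 shows that a regularization in the style of Florens and Simoni removes all three failures.

Several ingredients have antecedents. The exchange of rows and columns behind Lemma 1 is a form of the matrix-$t$ duality in Dawid (1981). Shah, Wilson and Ghahramani (2014) observed that, for one curve, the inverse-Wishart process amounts to a prior on a scalar. Dawid (1988) pointed out that it carries very strong beliefs in regression on infinitely many variables.

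For a finite dimensional parameter and $p<n$, weighting by an estimated covariance is known to inflate the variance by about $n/(n-p)$; see Rao (1967), Dodelson and Schneider (2013) and, for posterior distributions, Percival, Friedrich, Sellentin and Heavens (2022). Our peak at $p=n$ continues that phenomenon and is related to the double descent analyzed by Hastie, Montanari, Rosset and Tibshirani (2022). Leave-out arguments like ours are standard in that literature; see Bartlett, Long, Lugosi and Tsigler (2020). Here the amount of regularization is itself selected by the posterior, and it has to be determined.

Section 2 describes the model and Section 3 computes the posterior. Section 4 contains the asymptotic results. Proofs are collected in Appendix A.

## 2. The Model

### 2.1 Sampling distribution and an example

Fix linearly independent $e_1,e_2,\dots\in\mathcal Y$ with dense span. The data are the $p\times n$ matrix $\mathbf Y$ with entries $\langle Y_i,e_j\rangle$, $j\le p$, $i\le n$, where $n\ge2$. They are generated by (1.1) with true values $x_*$ and $\Sigma_*$, the latter trace-class. Their law is denoted by $\mathbb P$. We write $K_px=(\langle Kx,e_j\rangle)_{j\le p}$, and $\mathcal R(\cdot)$ for the range of an operator.

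EXAMPLE: *Recovering a second derivative.* Let $\mathcal X=\mathcal Y=L^2[0,1]$ and let $K$ have kernel $s\wedge t$, as in the first simulation of Florens and Simoni (2012). The noise is Brownian motion, so $\Sigma_*=K$. The $e_j$ are the eigenfunctions of $K$, and the prior on $x$ is the Wiener measure. We return to this example in Section 4.2.

### 2.2 Prior specification and identification

The prior of $x$ is $\mu=\mathcal{GP}(0,\Omega_0)$, with $\Omega_0$ trace-class. A nonzero prior mean can be removed by translation. Throughout we keep the regularity and identification conditions of Florens and Simoni.

**Assumption 1.** *There is $g_*\in\mathcal X$ with $x_*=\Omega_0^{1/2}g_*$, and $K\Omega_0^{1/2}$ is injective.*

Independently of $x$, the operator $\Sigma$ has the inverse-Wishart prior with shape $\delta>0$ and bounded, positive, injective scale operator $\Psi$. This means that $\Sigma_p=(\langle\Sigma e_i,e_j\rangle)_{i,j\le p}$ has density proportional to

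$$(\det\Sigma_p)^{-(\delta+2p)/2}\exp\{-\tfrac12\operatorname{tr}(\Psi_p\Sigma_p^{-1})\},\qquad \Psi_p=(\langle\Psi e_i,e_j\rangle)_{i,j\le p}.$$

These laws are compatible as $p$ varies. For $\delta>2$ the prior mean is $\Psi/(\delta-2)$ (Dawid (1981)). Except in Section 4.3, $\delta$ and $\Psi$ are fixed. We do not consider hyperpriors on them.

### 2.3 The Bayesian experiment

Let $\Pi=\Pi_{n,p}$ be the marginal posterior of $x$. Along a sequence $p=p_n$, it is *consistent* if $\Pi\{\|x-x_*\|>r\}\to0$ in probability for every $r>0$.

An invertible linear transformation of the measurements leaves $\Pi$ unchanged. By the Gram–Schmidt procedure we therefore assume from now on that $\Psi_p=I$. Set

$$\Gamma_p=(\langle\Sigma_*e_i,e_j\rangle)_{i,j\le p},\qquad T_p=K_p\Omega_0^{1/2},\qquad N=n+p+\delta-1.$$

Let $\bar Y=K_px_*+\bar U$ be the mean of the columns of $\mathbf Y$, and let $S$ be their centered matrix of sums of squares and products. Finally, put $M=(I+S)^{-1}$ and $B=T_p^*MT_p$.

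## 3. The fully Bayesian solution

Integration over $\Sigma_p$ gives a likelihood proportional to $\det\{I+S+n(\bar Y-K_px)(\bar Y-K_px)^T\}^{-N/2}$. Hence

$$\Pi(dx)\propto q(x)^{-N/2}\mu(dx),\qquad q(x)=\tfrac1n+(\bar Y-K_px)^TM(\bar Y-K_px). \tag{3.1}$$

The exponent $N$ grows with the resolution, even if no curve is added. The next lemma rewrites (3.1) as a gaussian mixture. Let $\mathcal W=\{w\in\mathbb R^n:\sum_iw_i=1\}$.

**Lemma 1.** *The posterior is the $x$-marginal of the probability on $\mathcal X\times\mathcal W\times(0,\infty)$, also denoted by $\Pi$, that is proportional to*

$$\theta^{(N+n-3)/2}\exp\Big\{-\frac\theta2\big(\|w\|^2+\|\mathbf Yw-K_px\|^2\big)\Big\}\,\mu(dx)\,dw\,d\theta. \tag{3.2}$$

*Given $\theta$, the element $x$ is gaussian with mean $\Omega_0^{1/2}g_\theta$ and covariance $V_\theta$, where*

$$g_\theta=\theta(I+\theta B)^{-1}T_p^*M\bar Y,\qquad V_\theta=\Omega_0^{1/2}(I+\theta B)^{-1}\Omega_0^{1/2}.$$

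*The density of $\log\theta$ is proportional to $\theta^{N/2}\det(I+\theta B)^{-1/2}e^{-F(\theta)/2}$, where*

$$F(\theta)=\min_{w\in\mathcal W,\;g\in\mathcal X}\big\{\theta\|w\|^2+\theta\|\mathbf Yw-T_pg\|^2+\|g\|^2\big\}.$$

Given $(w,\theta)$, the procedure thus forms a weighted average $\mathbf Yw$ of the curves and treats it as one observation with covariance $\Psi/\theta$. The *shape* of this working covariance is never updated. The precision $\theta$ may be too small or too large, and the weights $w$ may be far from uniform. These are the three sources of inconsistency.

## 4. Asymptotic Analysis

### 4.1 Refining the resolution

The number $c_p=p^{-1}\operatorname{tr}\Gamma_p$ measures the roughness of the true noise relative to $\Psi$.

**Assumption 2.** *(i) $\sum_j\|\Omega_0^{1/2}K^*e_j\|^2<\infty$. (ii) $\|\Gamma_p\|=O(1+c_p)$.*

Condition (i) says that $Kx\in\mathcal R(\Psi^{1/2})$ for $\mu$-almost every $x$. Condition (ii) prevents a few directions from dominating when the noise is rough.

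Let $\Pi^{c}_{n,p}$ be the gaussian posterior computed from the same data as if $\Sigma=c\Psi$ were known.

**Theorem 1.** *Let Assumptions 1 and 2 hold, fix $n$, and let $p\to\infty$. The following limits hold in probability.*

*(i) If $c_p\to\infty$, then $\|\Pi_{n,p}-\mu\|_{TV}\to0$.*

*(ii) If $\liminf c_p>0$, then $\|\Pi_{n,p}-\Pi^{c_p}_{n,p}\|_{TV}\to0$.*

*(iii) If $c_p\to0$ and $\mathcal R(K)\subset\mathcal R(\Sigma_*^{1/2})$, then $\Pi_{n,p}\{\|x\|\le R\}\to0$ for every $R$.*

The range condition in (iii) says that the laws of $Y_1$ for different $x$ are mutually absolutely continuous. By (ii), all that the inference on $x$ retains about $\Sigma_*$ is the scalar $c_p$, however large the fixed number of curves. In cases (i) and (iii), the posterior is inconsistent along every sufficiently fast growing sequence $p_n$. As in Diaconis and Freedman (1986), the damage comes from the prior on an infinite dimensional nuisance parameter.

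### 4.2 Exact rates and thresholds

To find the resolution at which failure begins, we specialize to mildly ill-posed problems. We write $\lesssim$ and $\asymp$ for one-sided and two-sided bounds up to constants.

**Assumption 3.** *There are orthonormal bases $(\varphi_j)$ of $\mathcal X$ and $(\psi_j)$ of $\mathcal Y$ such that $e_j$ is proportional to $\psi_j$ and*

$$K\varphi_j=\kappa_j\psi_j,\quad \Omega_0\varphi_j=\omega_j\varphi_j,\quad \Sigma_*\psi_j=\sigma_j^2\psi_j,\quad \Psi\psi_j=\pi_j\psi_j,$$

$$\sigma_j/\kappa_j\asymp j^{a},\qquad \omega_j\asymp j^{-1-2b},\qquad \sigma_j^2/\pi_j\asymp j^{\rho},$$

*where $a,b>0$, $\rho<2a+2b$ and $\rho\ne\pm1$.*

Here $a$ is the degree of ill-posedness, $b$ the regularity of the prior, and $\rho$ the mismatch of the scale operator. The bound $\rho<2a+2b$ is Assumption 2(i). The values $\rho=\pm1$ produce logarithms in the sums below and are not treated.

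Put $D=1+2a+2b$. If $\Sigma_*$ were known, the usual coordinatewise computation would give the squared contraction rate $p^{-2b}+n^{-2b/D}$, and hence consistency whenever $p\to\infty$.

For unknown $\Sigma_*$, let $k=p-n$ and

$$h(m)=\begin{cases}m^2p^{\rho-1},&\rho<1,\\ m^{1+\rho},&\rho>1.\end{cases}$$

Let $m_0$ solve $h(m_0)=1$, and define

$$\nu=\min\{n,\ |k|+m_0\},\qquad \tau=1+h(k_+).$$

The number $\nu$ will be the effective number of curves in the average $\mathbf Yw$. Define the filter and the rate by

$$f_j=\frac{1\{j\le p\}}{1+u_j},\qquad u_j=\frac{j^D}{N}\Big(1+\frac{\tau}{\nu j^{\rho}}\Big),$$

$$\varepsilon^2=\sum_{j\ge1}j^{-1-2b}(1-f_j)+\frac1\nu\sum_{j\ge1}j^{2a}f_j^2. \tag{4.1}$$

**Theorem 2.** *Let Assumptions 1 and 3 hold. Let $n\to\infty$ and $p\to\infty$ with $\log p=O(\log n)$.*

*(i) If $\nu\ge n^{1/D}\log n$, then for every $L_n\to\infty$*

$$\Pi\{\varepsilon/L_n\le\|x-x_*\|\le L_n\varepsilon\}\to1\quad\text{in probability.}$$

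*(ii) If $\nu<n^{1/D}\log n$, then $\varepsilon\to\infty$, and $\Pi\{\|x-x_*\|\le n^\eta\}\to0$ in probability for every $\eta<a/D$.*

*Both statements hold along subsequences. Consequently, the posterior is consistent if and only if $\varepsilon\to0$.*

The lower bounds hold at every $x_*$ satisfying Assumption 1, including the prior mean. In case (ii) we do not determine the exact speed of divergence.

**Corollary 1.** *Under the conditions of Theorem 2, the following hold.*

*(i) If $p\le n/2$, the posterior is consistent.*

*(ii) If $\rho=0$, then*

$$\varepsilon^2\asymp p^{-2b}+n^{-2b/D}\Big(1+\frac{n}{|p-n|+\sqrt n}\Big).$$

*(iii) If $0<\rho<1$ and $p\ge2n$, consistency is equivalent to $p=o(n^{1/\rho})$. If $\rho>1$, consistency requires $(p-n)_+=o(n^{1/\rho})$.*

*(iv) If $\rho<0$ and $p\ge 2n$, consistency is equivalent to $p=o(n^\gamma)$, where*

$$\gamma=\frac1{1+2a}\max\Big\{D,\ \frac{2b+|\rho|}{\min(1,|\rho|)}\Big\}.$$

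*In particular, the posterior is consistent along every polynomially bounded sequence $p_n\to\infty$ if and only if $\rho=0$ and $b>a+\frac12$.*

Even in this last case, the rate at $p=n$ is worse by a factor $n^{1/4}$ than with known covariance.

EXAMPLE (continued). Here $a=1$, $b=\frac12$ and $D=4$.

Take first $\delta=3$ and $\Psi=K$, so that the prior mean of $\Sigma$ is exactly $\Sigma_*$. For $p=\lfloor n/2\rfloor$ and for $p=2n$, the posterior contracts at the rate $n^{-1/8}$, as it would with known covariance. For $p=n$ it lies at a distance of order $n^{+1/8}$ from $x_*$. It is consistent exactly when $|p-n|/n^{3/4}\to\infty$.

Take next the smoother scale $\Psi=K^2$, so that $\rho=2$. For $p\le n$, consistency holds exactly when $n-p\gg n^{3/4}$. For $p>n$, it holds exactly when

$$n^{3/8}\ll p-n\ll n^{1/2}.$$

As measurements are added, consistency is therefore lost, regained and lost again.

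### 4.3 A regularized scale operator

Given $\theta$, the law of $x$ in Lemma 1 is a gaussian posterior with noise covariance $(\Psi_p+S)/\theta$. If $\Psi$ is a multiple of the identity of $\mathcal Y$, this has the form of the Tikhonov regularized posterior of Florens and Simoni, with an empirical covariance. A suitable multiple keeps the regularization parameter under control.

**Theorem 3.** *Let Assumption 1 hold and take $\Psi=\alpha_nnN\,I$, where $\alpha_n\to0$ and $n\alpha_n\to\infty$. Then the posterior is consistent for every trace-class $\Sigma_*$ and every sequence $p_n\to\infty$. The regularization parameter $\alpha_nnN/\theta$ lies in $[\alpha_n/2,4\alpha_n]$ with posterior probability tending to one.*

The price is that the prior now depends on $n$ and $p$. It is no longer a single distribution on covariance operators.

## Appendix A

### Proof of Lemma 1

Let the columns of the $n\times(n-1)$ matrix $O$ be an orthonormal basis of $\mathbf 1^\perp$. Put $W=\mathbf YO$, so that $S=WW^T$. For $w=\mathbf 1/n+O\beta$,

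$$\|w\|^2+\|\mathbf Yw-K_px\|^2=\tfrac1n+\|\beta\|^2+\|\bar Y-K_px+W\beta\|^2.$$

The minimum over $\beta$ is $q(x)$, and the Hessian does not depend on $x$. Integrating (3.2) over $w$ therefore gives a multiple of $\theta^{N/2-1}e^{-\theta q(x)/2}\mu(dx)\,d\theta$. Integration over $\theta$ yields (3.1). Completing the square in $x$ yields the other statements. ∎

The function $F$ is continuous and increases from $0$ to $\infty$, while $F(\theta)/\theta$ is nonincreasing. Also $\|g_\theta\|^2\le F(\theta)\le\theta(1/n+\|\bar Y\|^2)$.

Put $\mathrm{df}(\theta)=\operatorname{tr}\{\theta B(I+\theta B)^{-1}\}$. Since $B\le T_p^*T_p$, we have $\mathrm{df}(\theta)\le\sum_{j\le p}\min(1,\theta t_j^2)$, where the $t_j$ are the singular values of $T_p$.

**Lemma 2.** *For every $t>0$:*

*(a) $\Pi\{\theta>2nN\}\le\Pr\{\chi_N^2>2N\}$.*

*(b) If $\mathrm{df}(t)+F(t)\le N-r$, then $\Pi\{\theta\le t/2\}\le2^{-r/2}$.*

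*(c) For $1\le y_1\le y_2$,*

$$\Pi\{y_1t\le\theta\le y_2t\}\le\int_{y_1}^{y_2}\exp\Big\{\frac{N+F(t)+N\log y-F(yt)}2\Big\}\frac{dy}y.$$

*Proof.* Given $x$, the variable $\theta q(x)$ is $\chi^2_N$, and $q\ge1/n$. This gives (a).

The log-density of $\log\theta$ has derivative $\{N-\mathrm{df}(\theta)-\theta F'(\theta)\}/2$. Since $\theta F'\le F$, this is at least $r/2$ for $\theta\le t$. A shift by $\log2$ gives (b).

For (c), bound the normalizing constant from below by the integral over $t/e\le\theta\le t$, and use that $F$ and the determinant are increasing. ∎

### Proof of Theorem 1

*Parts (i) and (ii).* The vector $\sqrt n\,\bar U$ and the columns of $W$ are independent $N(0,\Gamma_p)$ vectors. Their Gram matrix, divided by $pc_p$, tends to $I_n$ in probability, because its entries have variance at most $2\|\Gamma_p\|/(pc_p)=O(1/p)$. Since $M=I-W(I+W^TW)^{-1}W^T$, it follows that

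$$q_*:=q(x_*)=(pc_p/n)(1+o_P(1)).$$

Let $z=K_p(x-x_*)$ and work under $\mathbb P\otimes\mu$. By Assumptions 1 and 2(i), $\int\|z\|^2d\mu$ is bounded in $p$. Thus $z^T\bar U$ and $z^TW$ are $O_P(\sqrt{c_p})$, and

$$z^TMz=\|z\|^2+o_P(1),\qquad z^TM\bar U=z^T\bar U+o_P(\sqrt{c_p}).$$

We have $q(x)=q_*-2z^TM\bar U+z^TMz$. The likelihood ratio $L=(q/q_*)^{-N/2}$ therefore satisfies

$$\log L=\log L^0+o_P(1),\qquad \log L^0=\frac n{c_p}\Big(z^T\bar U-\frac{\|z\|^2}2\Big)=O_P(c_p^{-1/2}). \tag{A.1}$$

Here $L^0$ is the likelihood ratio for known covariance $c_p\Psi$.

We next show that $\int L^2d\mu=O_P(1)$. Given the data, $\zeta=z^TM\bar U$ is gaussian under $\mu$. Its second moment $v$ is $O_P(c_p)$, because $\bar U$ is independent of $M$ and $\|M\|\le1$.

On $\{|\zeta|\le q_*/4\}$ we have $q/q_*\ge e^{-4|\zeta|/q_*}$, and so $L^2\le e^{4N|\zeta|/q_*}$. The integral of this bound is $O_P(1)$, since $N\sqrt v/q_*=O_P(1)$.

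The complementary set has $\mu$-measure at most $2e^{-q_*^2/(64v)}$, and $L^2\le(nq_*)^N$ everywhere. Its contribution tends to zero, because $v/q_*^2=O_P(p^{-2}c_p^{-1})$ and $N\log(nq_*)=o_P(p^2c_p)$.

Likewise $\int(L^0)^2d\mu\le\int e^{2nz^T\bar U/c_p}d\mu=O_P(1)$. Together with (A.1), these bounds give $\int|L-L^0|d\mu\to0$ in probability. By Jensen's inequality, $\int L^0d\mu$ is bounded away from zero in probability. This proves (ii). If $c_p\to\infty$, the same argument applies with $1$ in place of $L^0$, which proves (i).

*Part (iii).* Now $\sup_p\|\Gamma_p\|<\infty$. By Douglas (1966), the range inclusion is equivalent to $KK^*\le C_1\Sigma_*$ for some $C_1$. Hence $K_pK_p^*\le C_1\Gamma_p$, and $K_\infty x=(\langle Kx,e_j\rangle)_{j\ge1}$ is a bounded operator into $\ell^2$.

The operator $T=K_\infty\Omega_0^{1/2}$ is injective and Hilbert–Schmidt, and $T_p\to T$ in that norm. Therefore $T_p^*K_p$ converges in norm to the compact operator $A=T^*K_\infty$. The maps $Q_p=T_p^*\mathbf Y:\mathbb R^n\to\mathcal X$ converge in mean square to a random map $Q$.

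For fixed $t$ we have $\mathrm{df}(t)=O(1)$ and $F(t)=o_P(p)$. By Lemma 2(b), $\theta\to\infty$ in probability under the joint law of the data and a posterior draw.

Given $(w,\theta)$, the vector $T_p^*K_px-Q_pw$ has mean $-(I+\theta T_p^*T_p)^{-1}Q_pw$. Its covariance has trace at most $\|T\|_{HS}^2/\theta$. The norm of $(I+\theta T_p^*T_p)^{-1}Q_p$ decreases in $\theta$. Letting first $p$ and then $\theta$ grow, injectivity of $T$ shows that this norm tends to zero in probability. Since $\|w\|\ge n^{-1/2}$, we obtain

$$1\{\|x\|\le R\}\,\|Ax-Qw\|/\|w\|\to0\quad\text{in probability.}$$

It remains to show that the compact sets $\{Ay:\|y\|\le R\sqrt n\}$ and $\{Qv:\|v\|=1\}$ are almost surely disjoint.

The operator $A$ has infinite rank, because $A\Omega_0^{1/2}=T^*T$. Let $a_l>0$ and $\phi_l$ be its singular values and left singular vectors. Let $Z$ be the $r\times n$ matrix defined by $(Zv)_l=\langle Qv,\phi_l\rangle/a_l$, $l\le r$. If the two sets meet, the least singular value of $Z$ is at most $R\sqrt n$ for every $r$.

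The columns of $Z$ are independent and gaussian. Their covariance is at least $C_1^{-1}I$, because $T_p^*\Gamma_pT_p\ge C_1^{-1}T_p^*K_pK_p^*T_p$, and the right side tends to $C_1^{-1}AA^*$. So $Z$ has the law of $C_1^{-1/2}Z_1+Z_2$, with $Z_1$ standard gaussian and independent of $Z_2$.

Project onto the orthogonal complement of the columns of $Z_2$. The least singular value of $Z$ is then stochastically at least $C_1^{-1/2}$ times that of an $(r-n)\times n$ standard gaussian matrix. The latter tends to infinity with $r$, so the sets meet with probability zero. ∎

### Proof of Theorem 2

Constants may depend on the model, on $x_*$ and on the bound for $\log p/\log n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-r})$ for every $r$, uniformly in the parameters involved. Polynomially many such events hold simultaneously w.o.p.

We use three facts about an $r\times d$ standard gaussian matrix $\Xi$.

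- **(G1)** Let $V\ge0$ be fixed. With probability at least $1-2e^{-y^2/2}$, we have $\|V^{1/2}\Xi\|\lesssim(\operatorname{tr}V)^{1/2}+\|V\|^{1/2}(\sqrt d+y)$ and $\min_{\|v\|=1}\|\Xi v\|\ge\sqrt r-\sqrt d-y$. See Vershynin (2018, Section 8.7) and Davidson and Szarek (2001, Theorem II.13).
- **(G2)** If $r\ge d$ and $v$ is a fixed unit vector, then $v^T(\Xi^T\Xi)^{-1}v$ has the law of $1/\chi^2_{r-d+1}$. See Muirhead (1982, Theorem 3.2.12).
- **(G3)** If $r=d$ and $m\le d/2$, the $m$-th smallest singular value of $\Xi$ is at most $Cm/\sqrt d$ with probability at least $1-Ce^{-cm^2}$. See Szarek (1991, Theorem 1.2).

**Notation.** Put $s_j=\sigma_j^2/\pi_j\asymp j^\rho$ and $t_j^2=\kappa_j^2\omega_j/\pi_j\asymp j^{\rho-D}$. Write $\langle x,\varphi_j\rangle=\sqrt{\omega_j}\,g_j$. Row $j$ of $\mathbf Y$ is $t_jg_{*j}\mathbf 1^T+\sqrt{s_j}\,\xi_j^T$, with independent $\xi_j\sim N(0,I_n)$. For $\theta>0$ define

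$$v_j=\frac{s_j}{1+\theta t_j^2},\qquad\text{so that}\qquad \frac1{v_j}\asymp j^{-\rho}+\theta j^{-D}.$$

Let $h_\theta(m)=\min\{h(m),m^{1+D}/\theta\}$. The ratio $h_\theta(m)/m^2$ is nondecreasing, and $h_\theta(2m)\lesssim h_\theta(m)$. The solution of $h_\theta(m)=1$ is $m_\theta=\max\{m_0,\theta^{1/(1+D)}\}$. Set

$$\nu_\theta=\min\{n,|k|+m_\theta\},\qquad \tau_\theta=1+h_\theta(k_+),\qquad N_\theta=\theta\tau_\theta/\nu_\theta.$$

Define $u_{j,\theta}$, $f_{j,\theta}$ and $\varepsilon_\theta$ as in (4.1), with $(N_\theta,\nu_\theta,\tau_\theta)$ in place of $(N,\nu,\tau)$. All these quantities change by bounded factors when $\theta$ is doubled.

With $\epsilon_0=1/(2+2D)$ and a large constant $C_0$, let

$$\Theta=\{\theta\in[n^{-C_0},n^{C_0}]:\ \nu_\theta\ge n^{\epsilon_0}\}.$$

We first estimate the spectrum of a random matrix, then the error given $\theta$, and finally we locate $\theta$.

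**Lemma 3.** *Fix $\theta\in\Theta$ and $\mathcal J\subset\{1,\dots,p\}$ with $|\mathcal J|\le\nu_\theta/8$. Let $X$ have rows $\sqrt{v_j}\,\xi_j^T$ for $j\le p$, $j\notin\mathcal J$, and let $G=(I+X^TX)^{-1}$. Then, w.o.p.:*

*(a) $\|G\|\lesssim1/\tau_\theta$;*

*(b) $\operatorname{tr}G\lesssim\nu_\theta/\tau_\theta$;*

*(c) at least $\nu_\theta/16$ eigenvalues of $G$ are $\gtrsim1/\tau_\theta$.*

*Proof.* Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $X^TX$. We claim that, w.o.p.,

$$\lambda_i\gtrsim h_\theta(m)\quad\text{whenever } m:=k+i\ge\nu_\theta/2. \tag{A.2}$$

Keep the first $d=n-i+1$ columns and discard the rows $j\le m/4$. What remains is $V^{1/2}\Xi$, where $V=\operatorname{diag}(v_j)$ and $\Xi$ is an $r\times d$ standard gaussian matrix. Since $|\mathcal J|\le m/4$, we have $r-d+1\ge m/2$. By the min-max principle, $\lambda_i\ge\min_{\|w\|=1}\|V^{1/2}\Xi w\|^2$.

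The polar factor of $\Xi$ is independent of $\Xi^T\Xi$. Hence, by (G2), the pseudoinverse $\Xi^+$ satisfies, for a fixed unit vector $y$,

$$\Pr\{\|\Xi^+y\|^2>C/m\}\le\Pr\{\chi^2_{r-d+1}<m/C\}\le(2e/C)^{m/4}.$$

Take $C$ large and use a $\frac12$-net of cardinality at most $5^m$. The restriction of $\Xi^+$ to a fixed set of at most $m$ coordinates then has squared norm $\lesssim1/m$, with probability at least $1-e^{-m}$.

Group the rows according to the intervals $m/4+(l-1)m<j\le m/4+lm$, where $1\le l\le2p/m$. Apply the preceding bound to each group in $w=\Xi^+\Xi w$. The Cauchy–Schwarz inequality gives

$$\|w\|^2\lesssim\frac1m\sum_{l\le2p/m}\big\{(lm)^{-\rho}+\theta(lm)^{-D}\big\}\,\|V^{1/2}\Xi w\|^2\lesssim\frac{\|V^{1/2}\Xi w\|^2}{h_\theta(m)}.$$

This is (A.2).

*Proof of (a).* If $k\le m_\theta$, then $\tau_\theta\le2$ and there is nothing to prove. Otherwise $\nu_\theta\le2k$, and (A.2) applies to $i=1$.

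*Proof of (b).* By (a), the indices $i\le2\nu_\theta$ contribute $O(\nu_\theta/\tau_\theta)$. If larger indices exist, then $\nu_\theta=|k|+m_\theta$, and hence $h_\theta(\nu_\theta)\ge\tau_\theta/2$. For these indices $k+i\ge i/2$, so (A.2) gives $\lambda_i\gtrsim(i/\nu_\theta)^2\tau_\theta$. Summation proves (b).

*Proof of (c).* Let $i=\lceil\nu_\theta/16\rceil$. We must show that $\lambda_i\lesssim\tau_\theta$. Adding rows increases $\lambda_i$, so we may take $\mathcal J=\emptyset$.

Suppose first that $k\ge0$, and put $m=k+i$. Since $m\le4\max(k,m_\theta)$, it suffices to prove

$$\lambda_i\lesssim1+h_\theta(m). \tag{A.3}$$

The rows $j>m$ have a common kernel of dimension $i$, independent of the other rows. Restricting to it and using (G1), we get $\lambda_i\lesssim m\max_{j\le m}v_j$. This is always $\lesssim m^{1+D}/\theta$, and it is $\lesssim h(m)$ if $\rho>1$.

For $\rho<1$ we still need $\lambda_i\lesssim1+h(m)$. Restrict instead to the kernel of the first $\lfloor n/2\rfloor$ rows. This leaves a gaussian matrix with $d=\lceil n/2\rceil$ columns and $d+k$ rows, whose variances are $v_j\lesssim j^\rho$ for $n/2<j\le p$.

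- If $k\ge n/8$, then by (G1) its squared norm is $\lesssim p^{1+\rho}\asymp h(m)$ for $\rho>-1$, and $\lesssim1$ for $\rho<-1$.
- If $k<n/8$, all the variances are $\lesssim n^\rho$. Complete the underlying standard gaussian matrix to a square one by adding $k$ columns. The $i$-th smallest singular value of the former is at most the $m$-th smallest of the latter. By (G3), $\lambda_i\lesssim n^{\rho}m^2/n\asymp h(m)$.

This proves (A.3).

If $k\le-i$, then $\lambda_i=0$. If $-i<k<0$, then $p\asymp n$ and $i\le m_\theta$. In that case append the rows $p+1,\dots,n$. The proof of (A.3) then gives $\lambda_i\lesssim1+h_\theta(i)\le2$. ∎

Let $\mathcal E(\theta)$ be the posterior expectation of $\|x-x_*\|^2$ given $\theta$.

**Lemma 4.** *W.o.p., simultaneously for all $\theta\in\Theta$,*

$$1+F(\theta)\asymp1+N_\theta,\qquad\text{and}\qquad \mathcal E(\theta)\asymp\varepsilon_\theta^2\ \text{ if }N_\theta\ge\sqrt n.$$

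*Proof.* Fix $\theta$, and take $\mathcal J$, $X$ and $G$ as in Lemma 3.

*The weights.* Integrate the coordinates $g_j$, $j\notin\mathcal J$, out of (3.2). They leave, together with the term $\|w\|^2$, the factor $e^{-\theta H(w)/2}$, where

$$H(w)=\|w\|^2+\|Xw+z\|^2,\qquad z_j=\frac{t_jg_{*j}}{(1+\theta t_j^2)^{1/2}},\qquad\|z\|^2\le\frac{\|g_*\|^2}\theta.$$

Let $\hat w$ minimize $H$ on $\mathcal W$. For $z=0$ the minimizer is $w^0=G\mathbf 1/(\mathbf 1^TG\mathbf 1)$, and the minimum is $1/(\mathbf 1^TG\mathbf 1)$.

The law of $G$ is rotation invariant. So $(\mathbf 1^TG\mathbf 1,\mathbf 1^TG^2\mathbf 1)$ has the law of $n\|\zeta\|^{-2}(\zeta^TG\zeta,\zeta^TG^2\zeta)$, with $\zeta\sim N(0,I_n)$ independent of $G$. By Lemma 3 and (G1), w.o.p.

$$\mathbf 1^TG\mathbf 1\asymp\nu_\theta/\tau_\theta,\qquad \mathbf 1^TG^2\mathbf 1\asymp\nu_\theta/\tau_\theta^2,\qquad\|w^0\|^2\asymp1/\nu_\theta.$$

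The presence of $z$ changes $(\min H)^{1/2}$ by at most $\|z\|$. For $\mathcal J=\emptyset$ we have $F(\theta)=\theta\min H$, and the first assertion follows.

The first order conditions for $\Delta=\hat w-w^0$ give $\Delta^TG^{-1}\Delta=-z^TX\Delta$, and hence $\Delta^TG^{-1}\Delta\le\|z\|^2$. Thus $\|\Delta\|^2\lesssim1/(\theta\tau_\theta)=1/(N_\theta\nu_\theta)$. Assume from now on that $N_\theta\ge\sqrt n$. Then

$$\|\hat w\|^2\asymp1/\nu_\theta. \tag{A.4}$$

*One block of coordinates.* Partition $\{1,\dots,p\}$ into intervals $\mathcal J$ such that, with $j=\min\mathcal J$,

$$\mathcal J\subset[j,4j],\qquad \min(j,\nu_\theta)\lesssim|\mathcal J|\le\nu_\theta/100.$$

Fix one of them. Let $\Xi$ have rows $\xi_l^T$, $l\in\mathcal J$, and let $\mathsf s,\mathsf t$ be the diagonal matrices of the corresponding $s_l,t_l$. We have

$$H(\hat w+O\beta)=H(\hat w)+\beta^T\tilde G^{-1}\beta,\qquad\tilde G=(O^TG^{-1}O)^{-1}.$$

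Integrate out $\beta$. Given $\theta$, the law of $g_{\mathcal J}$ is then the posterior for a standard gaussian prior and the observation $g_{*\mathcal J}+\mathsf t^{-1}\mathsf s^{1/2}\Xi\hat w$, with working noise covariance

$$\Lambda=\theta^{-1}\mathsf t^{-1}\big(I+\mathsf s^{1/2}\Xi O\tilde GO^T\Xi^T\mathsf s^{1/2}\big)\mathsf t^{-1}.$$

Its covariance is $\Lambda(I+\Lambda)^{-1}$, and its mean minus $g_{*\mathcal J}$ is

$$-\Lambda(I+\Lambda)^{-1}g_{*\mathcal J}+(I+\Lambda)^{-1}\mathsf t^{-1}\mathsf s^{1/2}\Xi\hat w. \tag{A.5}$$

By interlacing, $\tilde G$ satisfies the conclusions of Lemma 3, with one eigenvalue fewer in (c). The matrix $\Xi$ is independent of $(\tilde G,\hat w)$. By (G1), all eigenvalues of $\Xi O\tilde GO^T\Xi^T$ are therefore $\asymp\nu_\theta/\tau_\theta$ w.o.p. It follows that all eigenvalues of $\Lambda$ are of order

$$j^{D-\rho}/\theta+j^D/N_\theta=u_{j,\theta}.$$

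Return to the coordinates of $x$ by multiplying by $\sqrt{\omega_l}$. The block contributes $\asymp|\mathcal J|\,j^{-1-2b}(1-f_{j,\theta})$ to $\operatorname{tr}V_\theta$. The squared norm of the first term of (A.5) is at most a constant times this quantity. By (A.4), the squared norm of the second is $\asymp j^{2a}f_{j,\theta}^2\,\chi_{\mathcal J}/\nu_\theta$, where $\chi_{\mathcal J}=\|\Xi\hat w\|^2/\|\hat w\|^2$ has the $\chi^2_{|\mathcal J|}$ law.

Because the first term is dominated by the variance, cancellation between the two terms does not affect the order of the total. The contribution of the block to $\mathcal E(\theta)$ is thus of exact order

$$|\mathcal J|\,j^{-1-2b}(1-f_{j,\theta})+j^{2a}f_{j,\theta}^2\,\chi_{\mathcal J}/\nu_\theta.$$

*Summation.* The coordinates $j>p$ keep their prior and contribute $\asymp\sum_{j>p}j^{-1-2b}$. W.o.p., $\chi_{\mathcal J}\asymp|\mathcal J|$ for blocks with $j\ge\log^2n$, and $\chi_{\mathcal J}\lesssim\log^2n$ for the others.

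For the latter blocks, replacing $\chi_{\mathcal J}$ by $|\mathcal J|$ changes the sum by $O(\log^Cn/\nu_\theta)$. To see that this is $o(\varepsilon_\theta^2)$, let $j_0=\lceil n^{\epsilon_0/(4b)}\rceil$ and note that $f_{j,\theta}$ is nonincreasing in $j$. If $f_{j_0,\theta}\ge\frac12$, then $\varepsilon_\theta^2\gtrsim j_0/\nu_\theta$. Otherwise $\varepsilon_\theta^2\gtrsim j_0^{-2b}\gtrsim n^{\epsilon_0/2}/\nu_\theta$. Hence $\mathcal E(\theta)\asymp\varepsilon_\theta^2$, and also $\varepsilon_\theta^2\gtrsim1/n$.

*Uniformity.* Apply these results on nets of $\Theta$ and of $\{\theta\in\Theta:N_\theta\ge\sqrt n\}$, with mesh $n^{-C}$ in $\log\theta$. Both $F(\theta)$ and $\operatorname{tr}V_\theta$ change by a factor of at most two when $\theta$ is doubled. Moreover,

$$\|\theta\,\partial_\theta g_\theta\|=\|(I+\theta B)^{-1}g_\theta\|\le F(\theta)^{1/2},$$

which is polynomially bounded. For $C$ large, the bounds therefore extend from the nets to all $\theta$. ∎

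Any gaussian vector $Z$ in a Hilbert space, centered or not, satisfies $\mathbb Ee^{-t\|Z\|^2}\le(1+2t\,\mathbb E\|Z\|^2)^{-1/2}$, as one sees by diagonalizing its covariance. Markov's inequality then gives $\Pr\{\|Z\|^2\le y\,\mathbb E\|Z\|^2\}\le\sqrt{ey}$. Consequently, for $L\ge1$,

$$\Pi\big\{L^{-2}\mathcal E(\theta)\le\|x-x_*\|^2\le L^2\mathcal E(\theta)\,\big|\,\theta\big\}\ge1-\sqrt e/L-1/L^2. \tag{A.6}$$

We now work on the event of Lemma 4. By Lemma 2(a) we may assume that $\theta\le2nN$.

**Part (i).** Here $\Theta=[n^{-C_0},n^{C_0}]$. Put

$$\bar m=|k|+m_0,\qquad\theta_0=N\nu/\tau,\qquad\theta_1=\bar m^{1+D}/\tau.$$

Then $\theta_1/\theta_0\ge\bar m^D/N\gtrsim\log^Dn$. This follows from $\bar m\ge\nu$ when $p\le2n$, and from $\bar m\ge p/2$ when $p>2n$.

For $\theta\le\theta_1$ we have $m_\theta\le\bar m$, so $\nu_\theta\asymp\nu$. We also have $\tau_\theta\asymp\tau$. Indeed, both lie in $[1,2]$ if $k\le m_0$, and otherwise $k\ge\bar m/2$ gives $k^{1+D}/\theta\gtrsim\tau$. Hence

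$$N_\theta\asymp N\theta/\theta_0\qquad\text{for }\theta\le\theta_1. \tag{A.7}$$

By Lemma 4 and the monotonicity of $F$, we get $F(\theta_0)\lesssim N$ and $F(y\theta_0)\gtrsim N\min(y,\log^Dn)$ for $y\ge1$. Apply Lemma 2(c) with $t=\theta_0$, with $y_1$ a large constant, and with $y_2$ a power of $n$ exceeding $2nN/\theta_0$. Since $D>1$, the exponent in the integral is at most $-N/2$. Thus $\Pi\{\theta>y_1\theta_0\}\to0$.

For the opposite bound, we claim that $N-\mathrm{df}(\theta_0)\ge N/4$ for large $n$. If $p\le2n$, this follows from $\mathrm{df}\le p$. If $p>2n$, then $\tau\gtrsim p^{1+\rho}$ and $\theta_0\lesssim p^{1-\rho}$. Since $D-\rho>1$,

$$\mathrm{df}(\theta_0)\lesssim1+\theta_0^{1/(D-\rho)}=o(p),$$

and the claim follows. By (A.7), $F(c\theta_0)\le N/8$ for a small constant $c$. Lemma 2(b) now gives $\Pi\{\theta\le c\theta_0/2\}\to0$.

Thus $\theta\asymp\theta_0$ with posterior probability tending to one. For such $\theta$ we have $N_\theta\asymp N$ and $\varepsilon_\theta\asymp\varepsilon$. Lemma 4 and (A.6) prove (i).

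**Part (ii).** Put $\bar\nu=n^{1/D}\log n$. Now $|k|+m_0<\bar\nu$ and $p\asymp n$.

Apply Lemma 2(b) at the point $t$ where $F(t)=n/2$, using $\mathrm{df}\le p$. It shows that $F(\theta)\ge F(t/2)\ge n/4$ with posterior probability tending to one.

Every such $\theta\le2nN$ belongs to $\Theta$. If $\nu\ge n^{\epsilon_0}$, this holds because $F(n^{-C_0})=O(1)$. If $\nu<n^{\epsilon_0}$, the point $t'=\sqrt n$ has $m_{t'}\ge n^{\epsilon_0}>k$. Then $t'\in\Theta$, $\tau_{t'}\le2$ and $F(t')\lesssim\sqrt n$, so $\theta>t'$. In either case Lemma 4 gives $N_\theta\gtrsim n$.

Let $J=\max(\bar\nu,\nu_\theta)/\log n$, so that $n^{1/D}\le J\le p$. We have $J^D\lesssim N_\theta$. This is clear if $\nu_\theta\le2\bar\nu$. Otherwise $\nu_\theta\le2\theta^{1/(1+D)}$, and $N_\theta\ge\theta/\nu_\theta\gtrsim\nu_\theta^D$.

Since $\theta\lesssim n^2$, we have $\nu_\theta=|k|+m_\theta=o(n)$, and so $\tau_\theta\le2h(\nu_\theta)$. The ratio $h(\nu_\theta)/\nu_\theta$ is at most $\nu_\theta^\rho\le(J\log n)^\rho$ if $\rho\ge0$, and at most $p^\rho\le J^\rho$ if $\rho<0$. Therefore $u_{j,\theta}\lesssim(\log n)^{\rho_+}$ for $j\le J$, and

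$$\varepsilon_\theta^2\gtrsim\frac{J^{1+2a}}{\nu_\theta(\log n)^{2\rho_+}}\ge\frac{n^{2a/D}}{(\log n)^{1+2\rho_+}}.$$

Lemma 4 and (A.6) give the asserted divergence. The same computation with $(N,\nu,\tau)$ and $J=n^{1/D}$ shows that $\varepsilon\to\infty$.

The consistency criterion follows from (i) and (ii) by passing to subsequences. ∎

### Proof of Corollary 1

The first sum in (4.1) tends to zero if and only if $f_j\to1$ for every fixed $j$. This is equivalent to $\theta_0=N\nu/\tau\to\infty$.

If $u_j\gtrsim j^D/n$ for $j\le p$ and $\nu\asymp n$, the second term in (4.1) is $O(n^{-2b/D})$. For $p\le n/2$ we have $\nu\asymp N\asymp n$ and $\tau=1$, so (i) follows.

For $0<\rho<1$ and $p\ge2n$, we have $\nu=n$, $\theta_0\asymp np^{-\rho}$ and $u_j\ge j^{D-\rho}/\theta_0\gtrsim j^D/n$ for $j\le p$. For $\rho>1$ and $k\ge1$, we have $\theta_0\asymp nk^{-\rho}$. This proves (iii).

For $\rho\le0$, let $J=\min\{p,N^{1/D},\theta_0^{1/(D-\rho)}\}$. Then $u_j\le2(j/J)^D$ for $j\le J$, and $u_j\ge(j/J)^D$ for $J<j\le p$. So, when $J\ge1$,

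$$\varepsilon^2\asymp J^{-2b}+J^{1+2a}/\nu.$$

If $\rho=0$, then $\min(N,\theta_0)\asymp n$ and $\nu\asymp\min(n,|k|+\sqrt n)$, which gives (ii).

If $\rho<0$ and $p\ge2n$, then $\nu=n$, $N\asymp p$ and $\theta_0\asymp np^{\min(1,|\rho|)}$. Thus $J\to\infty$, and $J^{1+2a}=o(n)$ is equivalent to $p=o(n^\gamma)$. This is (iv).

For the last assertion, (iii) and (iv) exclude $\rho\ne0$. When $\rho=0$, the second term in (ii) is largest at $p=n$. There it is of order $n^{1/2-2b/D}$, which tends to zero exactly when $b>a+\frac12$. ∎

For the example with $\rho=2$, the rate is evaluated as follows. If $k\le0$, then $u_j\asymp j^4/n$ and $\nu\asymp1+|k|$. If $1\le k\le\sqrt n$, then $u_j\asymp(j^4+k^2j^2)/n$, and the second term of (4.1) is of order $k^{-1}\min(n^{1/4},\sqrt n/k)^3$. Together with Corollary 1(iii), this gives the stated thresholds.

### Proof of Theorem 3

Let $\psi=\alpha_nnN$, so that the vectors $\sqrt\psi\,e_j$ are orthonormal. Let $P_p$ be the projection onto the span of the first $p$ of them. Then $T_p^*T_p=C_p/\psi$, where $C_p=\Omega_0^{1/2}K^*P_pK\Omega_0^{1/2}$ converges in norm to an injective trace-class operator.

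Both $\operatorname{tr}S$ and $n\|\bar Y\|^2$ are $O_P(n/\psi)=o_P(1)$. In particular, $M\ge I/2$ with probability tending to one. At $t=nN/2$ we have $F(t)\le(1+o_P(1))N/2$ and $\mathrm{df}(t)=O(1/\alpha_n)=o(N)$. By Lemma 2(a) and (b), $nN/4\le\theta\le2nN$ with posterior probability tending to one. This is the second assertion.

For these values of $\theta$,

$$(I+\theta B)^{-1}\le R_n:=\{I+C_p/(8\alpha_n)\}^{-1},$$

and $R_n\to0$ strongly. Hence $\operatorname{tr}V_\theta\le\operatorname{tr}(\Omega_0R_n)\to0$. Finally,

$$g_\theta-g_*=-(I+\theta B)^{-1}g_*+\theta(I+\theta B)^{-1}T_p^*M\bar U.$$

The first term has squared norm at most $\langle R_ng_*,g_*\rangle\to0$. The second has squared norm at most $\theta\|\bar U\|^2/4=O_P(1/(n\alpha_n))$. These bounds are uniform over the stated range of $\theta$, and Markov's inequality gives consistency. ∎
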